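# ELECTRICITY MARKETS WITH THERMAL LOSSES, PRODUCTION BOUNDS AND IDIOSYNCRATIC PRIVATE COSTS: PURE EQUILIBRIA AND EXACT PURIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-leader-common-follower models of electricity markets may have no pure equilibrium when production costs are commonly known. We prove that this difficulty disappears when each producer's pair of cost coefficients is private, independent of the other pairs (possibly conditionally on signals), and distributed on a bounded set with a density, however concentrated. We assume a Slater condition, positive bids, and either positive loss coefficients or strictly convex bids. A pure Bayes–Nash equilibrium then exists on every network, for all production and transmission bounds, and for both optimistic and pessimistic nodal prices. The proof rests on an exact purification theorem for games with a continuum of actions. If a common follower minimizes an objective which is affine in finite-dimensional bids, and the true costs are distributed as above in the space of the bids, then every mixed equilibrium can be replaced by a pure one with the same law of bids and the same expected profits. This theorem requires neither continuity of the revenues nor convexity of the follower's problem. Examples show that it fails without the density, without the independence, or without the optimality of the follower.

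**Mathematics Subject Classification.** 91B26, 91A27, 91A65, 52A41.

**Keywords.** Electricity market, thermal losses, production bounds, multi-leader-common-follower game, Bayes–Nash equilibrium, purification, Monge–Ampère measure.

## 1. Introduction

Since the work of Klemperer and Meyer [18], competition between electricity producers has commonly been described as a game in which cost curves are bid. On a network, the bids are collected by an Independent System Operator (ISO), who computes the cheapest feasible dispatch and pays nodal prices. The producers are thus the leaders of a game with one common follower. Aussel, Červinka and Marechal [2], building on [3, 12], formulated this game with thermal losses and with bounds on production and transmission. They observed that the bounds lead to several possible revenue functions, and they derived necessary conditions for an equilibrium. First order conditions are also the basis of the recent work [6].

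Such conditions do not say whether there is an equilibrium, and there may be none [15, 26]. Existence results in pure strategies rely on special structure. Examples are the sufficient conditions of [15], at least two generators at each generating node [8], a particular one-parameter family of bids [19], and symmetric radial networks [14]. For general networks with losses, Escobar and Jofré [9] work with mixed strategies.

All these models assume that each producer knows the costs of its rivals exactly. Private costs have been studied for a single market with Gaussian information and no bounds [28], and for the design of optimal mechanisms on networks with losses [13]. It is an old idea, due to Harsanyi [11], that private fluctuations of payoffs can take the place of randomization. However, the available theorems do not turn this idea into an existence result for the market of [2].

* The exact purification theorems of [21, 23] require finitely many actions. With an interval of actions, a game with independent uniform types and continuous payoffs may have no pure equilibrium [17]. The general remedy uses type spaces much richer than Euclidean ones [22].
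* Order-theoretic methods [1, 24] are well suited to bids with one coefficient. The result closest to ours is that of McAdams [20], who purifies the equilibria of multi-unit auctions for a homogeneous good by using the lattice structure of bid curves. Affine marginal bids are not closed under pointwise maxima.
* Twist conditions, as in [5], make best replies unique. Here they fail: when a bound is active, many different bids lead to the same production.

The purpose of this paper is to prove that pure equilibria nevertheless exist. The assumptions on the market are a Slater condition, positive bids, and either positive loss coefficients or strictly convex bids. The cost coefficients must be bounded, have a density, and be independent across producers, possibly after conditioning on signals that satisfy the usual absolute continuity condition. Theorem 3.7 then gives a pure equilibrium for the optimistic, pessimistic and marginal-bid revenues of [2]. There is no restriction on the topology, on congestion or on the size of the losses, and the uncertainty may be arbitrarily small. Moreover, in every equilibrium, even a mixed one, the production is a deterministic function of the producers' information.

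The reason is not specific to electricity, and we state it as a general purification theorem (Theorem 3.3). The vector of expected quantities of a leader is, up to sign, a subgradient of two convex functions. One is the leader's optimal profit, as a function of its true cost. The other comes from the follower's optimal value, as a function of the bid. If two bids share this vector, it lies on one of countably many hypersurfaces. We show that on these hypersurfaces the true cost remains atomless after conditioning on the vector. Thus, whenever a leader has several best replies, its cost contains enough unused randomness to choose among them. To our knowledge this theorem is new.

Section 2 presents the market, its reformulation as a common-follower game, and the assumptions on information. Section 3 contains the purification and existence theorems, together with applications to other dispatch models. The Appendix verifies the examples.

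We write $\partial u$ for the subdifferential of a convex function $u$, $|S|$ for Lebesgue measure, and $\wedge$, $\vee$ for componentwise minimum and maximum. "Density" means Lebesgue density unless another measure is named. All measurable spaces are standard Borel, and conditional laws are regular. Besides the almost everywhere differentiability of convex functions, we use two classical facts.

**(F1)** ([10], Chap. 2) For a convex function $u:\mathbb R^d\to\mathbb R$, the formula
$$\mu_u(S)=\Big|\bigcup_{p\in S}\partial u(p)\Big|$$
defines a locally finite Borel measure, the *Monge–Ampère measure* of $u$. If $\chi:\mathbb R^d\to\mathbb R$ is also convex, then $\mu_{u+\chi}\ge\mu_u+\mu_\chi$.

**(F2)** ([16], Lem. 3.22) For every probability kernel $\zeta\mapsto\rho_\zeta$ there is a Borel map $F$ such that $F(\zeta,\varepsilon)$ has law $\rho_\zeta$ when $\varepsilon$ is uniform on $[0,1]$.

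## 2. A model for electricity markets with thermal losses, production bounds and private costs

We first recall the market of [2] and show that its revenue functions are continuous. In Section 2.2 we isolate the structure which matters for purification. Private costs and equilibria are introduced in Section 2.3.

### 2.1. Market model and revenue functions

The network has a finite set $\mathcal N=\{1,\dots,N\}$ of nodes, with one producer at each, and a finite set $\mathcal L$ of oriented lines. We use the following data.

* $\delta_{ie}$ equals $1$ if line $e$ enters node $i$, $-1$ if it leaves $i$, and $0$ otherwise.
* $L_e\ge0$ is the thermal loss coefficient of line $e$.
* $\underline T_e\le0\le\overline T_e$ are finite transmission bounds.
* $D_i\ge0$ is the demand and $\overline Q_i<\infty$ the production bound at node $i$.

The true cost of producer $i$ is $A_iq_i+B_iq_i^2$. It bids a pair
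$$x_i=(a_i,b_i)\in X_i=[\underline a_i,\overline a_i]\times[\underline b_i,\overline b_i],\qquad \underline b_i\ge0,$$
and the ISO solves
$$
ISO(a,b)\qquad \min_{q,t}\ \sum_{i\in\mathcal N}(a_iq_i+b_iq_i^2)\quad\text{s.t.}\quad
\begin{cases}
q_i+\sum_{e\in\mathcal L}\big(\delta_{ie}t_e-\tfrac12L_e|\delta_{ie}|t_e^2\big)\ge D_i,& i\in\mathcal N,\\
0\le q_i\le\overline Q_i,& i\in\mathcal N,\\
\underline T_e\le t_e\le\overline T_e,& e\in\mathcal L.
\end{cases}\tag{2.1}
$$
A *price vector* is a vector $\lambda\in\mathbb R^N_+$ of Lagrange multipliers of the demand constraints. Our assumptions on the market are the following.

**(M1)** Problem (2.1) has a feasible point at which all demand constraints are strict.

**(M2)** $\underline a_i>0$ for all $i$. In addition, either $L_e>0$ for all $e$, or $\underline b_i>0$ for all $i$.

Condition (M1) follows from the Slater condition of ([2], Thm. 2.4). Without it, price vectors may fail to exist [2].

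**Proposition 2.1.** *Assume* (M1) *and* (M2). *For all admissible bids, the optimal production $q(a,b)$ is unique, and there are a least price vector $\lambda^-(a,b)$ and a greatest price vector $\lambda^+(a,b)$. The maps $q$, $\lambda^-$ and $\lambda^+$ are continuous.*

*Proof.* If all $b_i$ are positive, $q$ is unique by strict convexity. For positive loss coefficients, uniqueness is ([2], Prop. 2.5), and we recall why.

Let $S$ be the set of nodes whose demand constraint is slack at some solution. By averaging, one solution is slack on all of $S$. At this solution $q_i=0$ for $i\in S$, since $a_i>0$. No line carries energy into $S$ from outside, because a small reduction of its flow would give a solution which is slack at the sending node. Hence the left-hand sides of the demand constraints have a nonpositive sum over $S$, and so $S=\emptyset$. Thus $t$ determines $q$. If two solutions had different flows on some line, their midpoint would be slack at the ends of that line. This proves uniqueness.

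The feasible set is compact and independent of the bids, so $q$ is continuous. Put $c_i=a_i+2b_iq_i(a,b)>0$. The KKT conditions at a solution of (2.1) are those of the problem with the same constraints and the objective $\langle c,q\rangle$. By duality, the price vectors form the set $\Lambda(c)$ of minimizers over $\mathbb R^N_+$ of
$$
\Psi(\lambda,c)=-\sum_iD_i\lambda_i+\sum_i\overline Q_i(\lambda_i-c_i)_++\sum_{e=ij}\ \max_{\underline T_e\le t\le\overline T_e}\Big[(\lambda_j-\lambda_i)t-\tfrac12(\lambda_i+\lambda_j)L_et^2\Big].
$$
By (M1), $\Lambda(c)$ is nonempty and compact for every $c$.

Each term of $\Psi$ is a sublinear function $\sigma$ of at most two coordinates of $(\lambda,c)$. Such a function is submodular on $\mathbb R^2_+$. Indeed, let $u_1>v_1\ge0$ and $v_2>u_2\ge0$. Then $u\vee v=\alpha u+\beta v$ and $u\wedge v=(1-\alpha)u+(1-\beta)v$, where
$$
\alpha=\frac{v_2(u_1-v_1)}{u_1v_2-u_2v_1}\in[0,1],\qquad \beta=\frac{u_1(v_2-u_2)}{u_1v_2-u_2v_1}\in[0,1].
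$$
Hence $\sigma(u\vee v)+\sigma(u\wedge v)\le\sigma(u)+\sigma(v)$.

We now argue as in [27]. For $0<c\le c'$, $\lambda\in\Lambda(c)$ and $\lambda'\in\Lambda(c')$, we have
$$\Psi(\lambda\wedge\lambda',c)+\Psi(\lambda\vee\lambda',c')\le\Psi(\lambda,c)+\Psi(\lambda',c').$$
Therefore $\lambda\wedge\lambda'\in\Lambda(c)$ and $\lambda\vee\lambda'\in\Lambda(c')$. It follows that $\Lambda(c)$ is a compact lattice and that its extreme elements $\lambda^\pm(c)$ are nondecreasing in $c$. They are positively homogeneous because $\Psi$ is. Consequently, for $\gamma>1$,
$$\gamma^{-1}c\le c'\le\gamma c\quad\Longrightarrow\quad\gamma^{-1}\lambda^\pm(c)\le\lambda^\pm(c')\le\gamma\lambda^\pm(c).$$
So $\lambda^\pm$ is continuous at every $c>0$, and $c$ is continuous in $(a,b)$. $\square$

We call the revenue $R_i$ of producer $i$ *admissible* if it is a continuous function of $(a,b,q,\lambda^-,\lambda^+)$. This class contains the three revenues
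$$\lambda_i^+q_i,\qquad\lambda_i^-q_i,\qquad(a_i+2b_iq_i)q_i\tag{2.2}$$
studied in [2], namely the optimistic, pessimistic and marginal-bid ones. It also contains midpoint pricing and the pay-as-bid revenue $a_iq_i+b_iq_i^2$.

When costs are commonly known, continuity does not suffice for existence.

**Example 2.2.** Take two nodes joined by one line, with $L=0.01$, $\overline T=-\underline T=1$, $D_i=2$ and $\overline Q_i=4$. Let $(A_i,B_i)=(1,0)$ and $X_i=[1,2]\times[0,\overline b]$. Conditions (M1) and (M2) hold. For every sufficiently small $\overline b\ge0$ and each revenue in (2.2), there is no pure Nash equilibrium (see the Appendix).

### 2.2. Common-follower reformulation

**Definition 2.3.** In a *common-follower game*, each leader $i=1,\dots,N$ chooses a bid $x_i$ in a nonempty compact set $X_i\subset\mathbb R^{k_i}$. Given the bids $x$ and a random state $\omega$, the follower selects a solution $z(x,\omega)$ of
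$$\min_{z\in Z(\omega)}\ h(z,\omega)+\sum_{i=1}^N\langle x_i,g_i(z)\rangle.\tag{2.3}$$
Leader $i$ has a cost vector $\theta_i\in\mathbb R^{k_i}$ and earns the profit
$$R_i(x,\omega)-\langle\theta_i,G_i(x,\omega)\rangle,\qquad G_i(x,\omega):=g_i(z(x,\omega)).\tag{2.4}$$
The maps $R_i$, $G_i$ and $(x,\omega)\mapsto h(z(x,\omega),\omega)$ are assumed to be bounded and Borel.

Nothing else is required of $Z$, $h$, $g_i$ or the selection. The essential point is that the same quantities $g_i(z)$ multiply the bid in (2.3) and the true cost in (2.4).

The market of Section 2.1 is the case
$$z=(q,t),\qquad h=0,\qquad g_i(z)=(q_i,q_i^2),\qquad\theta_i=(A_i,B_i),$$
with a trivial state. If $b_i$ is fixed and $B_i$ is known, one can take $x_i=a_i$, $\theta_i=A_i$ and $g_i=q_i$, moving the quadratic terms into $h$ and $R_i$.

### 2.3. Private costs

Before bidding, leader $i$ observes its *type* $(s_i,\theta_i)$, which consists of a signal and its own cost vector. The signals may be correlated with one another and with the state. We use two assumptions.

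**(I1)** Each $\theta_i$ is bounded. Conditionally on $s_i$, it has a density on $\mathbb R^{k_i}$ and is independent of $(\omega,s_{-i},\theta_{-i})$.

**(I2)** The law of $s=(s_1,\dots,s_N)$ is absolutely continuous with respect to the product of its marginals.

**Remark 2.4.** In the market of Section 2.1, both assumptions hold if there are no signals and the pairs $(A_i,B_i)$ are independent, bounded and have densities.

They also allow correlated costs. Divide a bounded cost domain of each producer into finitely many cells, and let the joint density be constant on products of cells. Then (I1) and (I2) hold, with $s_i$ the cell containing $\theta_i$. Such laws are dense, in total variation, among joint densities with bounded support.

A *strategy* of leader $i$ is a bid $x_i=\xi_i(s_i,\theta_i,\varepsilon_i)\in X_i$ with $\xi_i$ Borel. The variables $\varepsilon_i$ are uniform on $[0,1]$ and independent of each other and of $(\omega,s,\theta)$. The strategy is *pure* if $\xi_i$ does not depend on $\varepsilon_i$.

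**Definition 2.5.** A profile of strategies is an *equilibrium* if, for each $i$, almost surely the bid $x_i$ maximizes over $X_i$ the conditional expectation of (2.4) given the type of leader $i$, the other leaders using their strategies.

The maximum in this definition is global.

## 3. Analysis of pure equilibria

Section 3.1 proves a property of gradients of convex functions. We use it in Section 3.2 to purify equilibria, and we return to electricity markets in Section 3.3.

### 3.1. Conditioning on the gradient of a convex function

We call $\Gamma\subset\mathbb R^k$ a *d.c. hypersurface* if, after a permutation of the coordinates,
$$\Gamma=\{(p,\varphi_1(p)-\varphi_2(p)):p\in\mathbb R^{k-1}\}\tag{3.1}$$
with $\varphi_1,\varphi_2:\mathbb R^{k-1}\to\mathbb R$ convex. For $k=1$ this means a single point. The next lemma is a conjugate form of a theorem of Zajíček [29], and we include its short proof.

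**Lemma 3.1.** *For a convex function $U:\mathbb R^k\to\mathbb R$, the set*
$$\Sigma_U=\{y:\ y\in\partial U(x)\cap\partial U(x')\text{ for some }x\ne x'\}$$
*is covered by countably many d.c. hypersurfaces.*

*Proof.* Let $y\in\partial U(x)\cap\partial U(x')$ and, after a permutation, let $x_k\ne x'_k$. The concave function $\langle y,\cdot\rangle-U$ attains its maximum on the whole segment $[x,x']$. Choose rationals $\alpha<\beta$ between $x_k$ and $x'_k$, and an integer $n$ with $[x,x']\subset[-n,n]^k$. For $\tau\in\{\alpha,\beta\}$, the function
$$\psi_\tau(p)=\max_{v\in[-n,n]^{k-1}}\big[\langle p,v\rangle-U(v,\tau)\big]$$
is finite and convex.

Write $y=(p,y_k)$. Both $\psi_\alpha(p)+\alpha y_k$ and $\psi_\beta(p)+\beta y_k$ equal the maximum of $\langle y,\cdot\rangle-U$. Hence
$$y_k=\frac{\psi_\alpha(p)-\psi_\beta(p)}{\beta-\alpha}.$$
There are countably many choices of the permutation and of $\alpha,\beta,n$. $\square$

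The following proposition is the main step. Conditional laws given the gradient of a convex function were studied in [7]. What we need is that they have no atoms when the gradient lies on a prescribed d.c. hypersurface.

**Proposition 3.2.** *Let $V:\mathbb R^k\to\mathbb R$ be convex, let $\theta$ be a bounded random vector with a density, and put $Y=\nabla V(\theta)$. Let $\kappa_y$ be the conditional law of $\theta$ given $Y=y$, and let $\Gamma$ be a d.c. hypersurface. Then $\kappa_y$ is atomless for almost every $y\in\Gamma$, with respect to the law of $Y$.*

*Proof.* If $k=1$, then $\Gamma=\{y\}$. Either $\{Y=y\}$ is a null event, or $\kappa_y$ is a normalized restriction of the law of $\theta$. In both cases the statement holds.

Let $k\ge2$, let $\Gamma$ be given by (3.1), and put $\varphi=\varphi_1-\varphi_2$. Choose $\ell$ such that $\theta\in[-\ell,\ell]^k$. For $|\tau|\le\ell$, define on $\mathbb R^{k-1}$
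$$
u_\tau(p)=\max_{v\in[-\ell,\ell]^{k-1}}\big[\langle p,v\rangle-V(v,\tau)\big],\qquad
\chi_\tau=(\ell+\tau)\varphi_1+(\ell-\tau)\varphi_2,
$$
and set
$$w=\max_{|\tau|\le\ell}\,(u_\tau+\chi_\tau),\qquad C_\tau=\{p:\ u_\tau(p)+\chi_\tau(p)=w(p)\}.$$
The functions $u_\tau$, $\chi_\tau$ and $w$ are finite and convex, and $C_\tau$ is closed. Since $u_\tau+\chi_\tau\le w$ with equality on $C_\tau$,
$$\partial(u_\tau+\chi_\tau)(p)\subset\partial w(p)\qquad\forall p\in C_\tau.\tag{3.2}$$

Let $E$ be the Borel set of points $(v,\tau)\in[-\ell,\ell]^k$ at which $V$ is differentiable and $\nabla V\in\Gamma$. For such a point, write $\nabla V(v,\tau)=(p,\varphi(p))$ with $p=p(v,\tau)$. Convexity of $V$ gives, for all $(v',\tau')$,
$$\langle p,v'\rangle-V(v',\tau')+\tau'\varphi(p)\le\langle p,v\rangle-V(v,\tau)+\tau\varphi(p).$$
Taking $\tau'=\tau$ shows that $v$ attains the maximum defining $u_\tau(p)$. Maximizing over $v'\in[-\ell,\ell]^{k-1}$ then shows that $\tau$ maximizes $\tau'\mapsto u_{\tau'}(p)+\tau'\varphi(p)$. Since $\chi_{\tau'}=\ell(\varphi_1+\varphi_2)+\tau'\varphi$, we obtain
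$$v\in\partial u_\tau(p)\qquad\text{and}\qquad p\in C_\tau.\tag{3.3}$$

By (3.3), (F1) and (3.2), for every $|\tau|\le\ell$ and every Borel set $S\subset\mathbb R^{k-1}$,
$$
\big|\{v:(v,\tau)\in E,\ p(v,\tau)\in S\}\big|\le\mu_{u_\tau}(S\cap C_\tau)\le\mu_{u_\tau+\chi_\tau}(S\cap C_\tau)\le\mu_w(S).\tag{3.4}
$$
The measure $\mu_w$ does not depend on $\tau$. Applying (3.4) to the sections of a Borel set $O\subset\mathbb R^{k-1}\times\mathbb R$ and integrating in $\tau$, we get
$$\big|\{(v,\tau)\in E:\ (p(v,\tau),\tau)\in O\}\big|\le(\mu_w\otimes d\tau)(O).$$

Since $\theta$ has a density, the law of $(p(\theta),\theta_k)$ on the event $\{Y\in\Gamma\}$ is absolutely continuous with respect to the $\sigma$-finite measure $\mu_w\otimes d\tau$. Let $f(p,\tau)$ be its Radon–Nikodym derivative. On this event, $Y$ and $p(\theta)$ determine each other. Hence, for almost every $y=(p,\varphi(p))\in\Gamma$, the last marginal of $\kappa_y$ has the density $f(p,\cdot)/\int f(p,\tau)\,d\tau$. In particular, $\kappa_y$ has no atom. $\square$

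### 3.2. Exact purification and existence

**Theorem 3.3.** *Consider a common-follower game satisfying* (I1). *For every equilibrium $x$ there is a pure equilibrium $\bar x$ with the following properties.*

(i) *$(\omega,s,\bar x)$ has the same law as $(\omega,s,x)$.*

(ii) *Almost every type of every leader has the same conditional expected profit in both equilibria.*

(iii) *Suppose that, for all bids and states, all solutions of* (2.3) *have the same value of $g=(g_1,\dots,g_N)$. Then $G_i(\bar x,\omega)=G_i(x,\omega)$ almost surely, for all $i$.*

*Proof.* It suffices to replace the strategy of one leader $i$ by a pure strategy while preserving the equilibrium and (i)–(iii). The leaders can then be treated one after another. We write $(s,\theta,\varepsilon)$ for $(s_i,\theta_i,\varepsilon_i)$, and put $\eta=(\omega,s_{-i},\theta_{-i},\varepsilon_{-i})$. By (I1), $\eta$ and $(\theta,\varepsilon)$ are conditionally independent given $s$.

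*Step 1: two convex functions.* For a fixed bid $v\in X_i$, put $z_v=z(v,x_{-i},\omega)$. Integrating with respect to the conditional law of $\eta$ given $s$, define the bounded Borel functions
$$r(s,v)=\mathbb E[R_i(v,x_{-i},\omega)\mid s],\qquad m(s,v)=-\mathbb E[g_i(z_v)\mid s],$$
$$H(s,v)=\mathbb E\Big[h(z_v,\omega)+\sum_{j\ne i}\langle x_j,g_j(z_v)\rangle\ \Big|\ s\Big].$$
The conditional expected profit of the bid $v$ is $r(s,v)+\langle\theta,m(s,v)\rangle$. In the manner of [25], consider the finite convex functions on $\mathbb R^{k_i}$
$$V_s(\theta')=\sup_{v\in X_i}\big[r(s,v)+\langle\theta',m(s,v)\rangle\big],\qquad U_s(v')=\sup_{v\in X_i}\big[\langle v',m(s,v)\rangle-H(s,v)\big].$$

When leader $i$ bids $v'\in X_i$, the point $z_{v'}$ is optimal for the follower and $z_v$ is feasible. Taking conditional expectations, we see that the supremum defining $U_s(v')$ is attained at $v=v'$. Therefore
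$$m(s,v)\in\partial U_s(v)\qquad\forall v\in X_i.\tag{3.5}$$

Likewise, if $v$ is a best reply of the type $(s,\theta)$, then $m(s,v)\in\partial V_s(\theta)$. By (I1), for almost every $s$, the function $V_s$ is differentiable at $\theta$ with conditional probability one. Define the Borel function of the type
$$Y=\int_0^1m\big(s,\xi_i(s,\theta,\varepsilon')\big)\,d\varepsilon'.$$
Since $x$ is an equilibrium, Fubini's theorem gives, for almost every $s$ and with conditional probability one,
$$m(s,x_i)=Y=\nabla V_s(\theta).\tag{3.6}$$

*Step 2: a dichotomy.* Put $\zeta=(s,Y)$. Let $\kappa_\zeta$ and $\rho_\zeta$ be the conditional laws of $\theta$ and of $x_i$ given $\zeta$. We claim that almost surely
$$\rho_\zeta\text{ is a Dirac measure}\quad\text{or}\quad\kappa_\zeta\text{ is atomless}.\tag{3.7}$$

This is a Borel condition on $\zeta$, so it can be checked for almost every fixed $s$. By transitivity of conditioning, for almost every $s$ the family $(\kappa_{s,y})_y$ is a conditional law of $\theta$ given $Y=y$ under $\mathbb P(\cdot\mid s)$. By (3.6), for almost every $(s,y)$ the measure $\rho_{s,y}$ is concentrated on $\{v\in X_i:m(s,v)=y\}$.

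If $y\notin\Sigma_{U_s}$, this set has at most one point by (3.5), so $\rho_{s,y}$ is a Dirac measure. By Lemma 3.1, the remaining values of $y$ lie on countably many d.c. hypersurfaces. For almost every such $y$, the law $\kappa_{s,y}$ is atomless, by (3.6) and Proposition 3.2. This proves (3.7).

*Step 3: the pure strategy.* Fix a Borel injection $\iota:\mathbb R^{k_i}\to\mathbb R$ and put
$$\bar\varepsilon=\kappa_\zeta\big(\{\theta':\iota(\theta')\le\iota(\theta)\}\big).$$
Whenever $\kappa_\zeta$ is atomless, $\bar\varepsilon$ is uniform on $[0,1]$ conditionally on $\zeta$. Let $F$ represent the kernel $\rho$ as in (F2). Define $\bar x_i$ to be the atom of $\rho_\zeta$ if this measure is Dirac, and $\bar x_i=F(\zeta,\bar\varepsilon)$ otherwise. Then $\bar x_i$ is a Borel function of $(s,\theta)$ alone. By (3.7),
$$(s,Y,\bar x_i)\ \text{ and }\ (s,Y,x_i)\ \text{ have the same law}.\tag{3.8}$$

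*Step 4: the equilibrium is preserved.* From (3.6) and (3.8) we obtain
$$m(s,\bar x_i)=Y=m(s,x_i)\quad\text{almost surely},\qquad\mathbb E\,r(s,\bar x_i)=\mathbb E\,r(s,x_i).\tag{3.9}$$
Thus $r(s,\bar x_i)+\langle\theta,m(s,\bar x_i)\rangle$ and $r(s,x_i)+\langle\theta,m(s,x_i)\rangle$ have the same expectation. The first is almost surely at most the second, since $x_i$ is a best reply. They are therefore equal almost surely, and $\bar x_i$ is a best reply.

Both $x_i$ and $\bar x_i$ are conditionally independent of $\eta$ given $s$. By (3.8), they have the same conditional law given $s$. Hence $(\eta,s,\bar x_i)$ and $(\eta,s,x_i)$ have the same law. Almost every type of every other leader therefore faces the same conditional law of the state and of the opposing bids as before. The new profile is an equilibrium, and (i) and (ii) hold.

*Step 5: the follower's decision.* Let $J(v,\cdot)$ be the objective in (2.3) for the bids $(v,x_{-i})$. Put $z=z_{x_i}$ and $\bar z=z_{\bar x_i}$. Then
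$$\big[J(x_i,\bar z)-J(x_i,z)\big]+\big[J(\bar x_i,z)-J(\bar x_i,\bar z)\big]=\langle x_i-\bar x_i,\ g_i(\bar z)-g_i(z)\rangle,$$
and both brackets are nonnegative. Given $(s,\theta,\varepsilon)$, the conditional expectation of the right-hand side is
$$\langle x_i-\bar x_i,\ m(s,x_i)-m(s,\bar x_i)\rangle,$$
which vanishes by (3.9). So both brackets vanish almost surely, and $z$ also solves the follower's problem for the new bids. This proves (iii). $\square$

To obtain an equilibrium to purify, we use Balder's version of the theorem of Milgrom and Weber [21].

**Proposition 3.4** ([4], Thm. 3.1)**.** *Consider a game with finitely many players and compact metric action sets. Suppose that the payoffs are bounded, jointly measurable, and continuous in the action profile for each type profile. Suppose that the law of the type profile is absolutely continuous with respect to the product of its marginals. Then there are probability kernels from types to actions, one for each player, each of which maximizes that player's expected payoff against the others.*

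**Theorem 3.5.** *Consider a common-follower game satisfying* (I1), (I2) *and the following condition.*

**(C)** *For almost every signal profile $s$ and every bid profile $x$, the maps $R_i(\cdot,\omega)$ and $G_i(\cdot,\omega)$ are continuous at $x$ for almost every $\omega$, under the conditional law given $s$.*

*Then the game has a pure equilibrium.*

*Proof.* By (I1), conditionally on $(\omega,s)$, the vectors $\theta_i$ are independent, and the law of $\theta_i$ depends only on $s_i$. Hence the Radon–Nikodym derivative given by (I2) is also that of the law of the types with respect to the product of its marginals. Moreover, the expected profit of leader $i$ given all types is
$$\mathbb E[R_i(x,\omega)\mid s]-\big\langle\theta_i,\mathbb E[G_i(x,\omega)\mid s]\big\rangle.$$
By (C) and bounded convergence, this is continuous in $x$ outside a null set of signals, on which we redefine it as zero. Proposition 3.4 and (F2) give strategies which maximize the expected profits against each other.

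For almost every type, the conditional expected profit is continuous in the leader's own bid. Suppose that a bid from a fixed countable dense subset of $X_i$ did strictly better than $x_i$ with positive probability. Switching to it on that event would raise the expected profit, which is impossible. Hence the strategies form an equilibrium in the sense of Definition 2.5, and Theorem 3.3 applies. $\square$

**Example 3.6.** The conclusions of Theorems 3.3 and 3.5 can fail, with two leaders and continuous $R_i$ and $G_i$, in each of the following situations.

(a) The cost vectors are independent and atomless, but have no density.

(b) The cost vectors have a positive joint density on a box, but are not independent.

(c) Assumption (I1) holds, but the quantities $G_i$ do not come from a problem of the form (2.3).

The games are given in the Appendix. They are modelled on the counterexamples of [17, 23].

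### 3.3. Application to electricity markets

**Theorem 3.7.** *Consider the market of Section 2.1 under* (M1) *and* (M2), *with any admissible revenue functions, in particular any of those in* (2.2). *Suppose that the cost coefficients $\theta_i=(A_i,B_i)$ and the signals satisfy* (I1) *and* (I2). *Then the following hold.*

(i) *The market has a pure equilibrium.*

(ii) *For every equilibrium there is a pure equilibrium with the same law of bids, the same conditional expected profits and, almost surely, the same production vector. In particular, in every equilibrium the production is almost surely a function of the types.*

*Proof.* By Proposition 2.1, the maps $G_i=(q_i,q_i^2)$ and $R_i$ are continuous on the compact set of bids, and all solutions of (2.1) have the same production. The market is thus a common-follower game which satisfies (C) and the hypothesis of Theorem 3.3(iii). Apply Theorems 3.5 and 3.3. $\square$

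**Remark 3.8.** Suppose that there are no signals and that the costs lie within $\delta$ of fixed nominal values. The bids of a pure equilibrium are then independent. Each is almost surely optimal, up to $O(\delta)$, for the nominal cost. By continuity, every weak limit point of their laws as $\delta\to0$ is a mixed equilibrium of the market with known costs. In Example 2.2, pure equilibria thus exist for every $\delta>0$, but the bids remain dispersed as $\delta\to0$.

The games of Example 3.6 are not electricity markets. We do not know whether Theorem 3.7 remains true when both coefficients are bid and only $A_i$ is private.

The form of the network constraints was used only in Proposition 2.1. With a little additional randomness it becomes irrelevant, as the next result shows.

**Theorem 3.9.** *Assume* (I1) *and* (I2). *A pure equilibrium exists in each of the following settings, for every Borel selection of the solutions and multipliers of the ISO.*

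(i) *(Convex dispatch with uncertain demand.) Each producer has finitely many outputs. It bids, from a compact set, a pair $(a,b)$ with $b>0$ for each of them, and $\theta_i$ collects the corresponding true coefficients. The ISO minimizes the total bid cost over $(q,t)$ in a compact convex set $K$, subject to $P(q,t)\ge D$. The map $P$ has finitely many continuous concave components. The demand $D$ has a conditional density given $s$, and $D\le\overline D<P(q^\circ,t^\circ)$ componentwise, for a constant vector $\overline D$ and some $(q^\circ,t^\circ)\in K$. The revenues are continuous functions of the bids, the outputs and the selected multiplier of $P(q,t)\ge D$.*

(ii) *(Arbitrary dispatch with a perturbed objective.) The ISO minimizes $h_0(z)+\sum_i\langle x_i+\omega_i,g_i(z)\rangle$ over a compact metric space $Z$, with $h_0$ and $g_i$ continuous. The perturbation $\omega=(\omega_1,\dots,\omega_N)$ is bounded and has a conditional density given $s$. The revenues are continuous functions of $(x,g(z))$.*

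*Proof.* By Theorem 3.5, it is enough to verify (C).

(i) Here $\omega=D$. The Slater point $(q^\circ,t^\circ)$ shows that multipliers exist and are uniformly bounded. For fixed $D$, the set of primal–dual solutions has a closed graph as a function of $x$. The outputs are unique by strict convexity, hence continuous in $x$.

For fixed $x$, the optimal value is a finite convex function of $D$ on the open set $\{D<P(q^\circ,t^\circ)\}$, and its subgradients are the multipliers. The multiplier is therefore unique for Lebesgue almost every $D$. For such $D$, boundedness and the closed graph make every selection continuous at $x$.

(ii) The optimal value is a finite concave function of $x+\omega$, and $g(z(x,\omega))$ is a supergradient of it. For fixed $x$, this function is differentiable at $x+\omega$ for almost every $\omega$. At a point of differentiability, every selection of supergradients is continuous. $\square$

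Part (i) allows linearized Kirchhoff laws with or without convex losses, producers with several plants, and ramping constraints over several periods. Part (ii) allows, for instance, pay-as-bid markets with start-up costs or with nonconvex power flow equations. The perturbation in (ii) may be arbitrarily small.

## Appendix

Here we verify Examples 2.2 and 3.6.

**Statement 1:** *the market of Example 2.2 has no pure equilibrium for small $\overline b$.*

The demand constraints are active, so $q_1=2+t+0.005t^2$ and $q_2=2-t+0.005t^2$. Both outputs lie in $[1,3.005]$. No production bound is active, and the three revenues in (2.2) coincide.

First let $\overline b=0$. The optimal flow is the projection of $100(a_2-a_1)/(a_1+a_2)$ on $[-1,1]$. Thus $t=1$ exactly when $a_1\le\gamma a_2$, where $\gamma=99/101$.

Suppose that $(a_1,a_2)$ is an equilibrium and, by symmetry, that $a_1\le a_2$. Then $a_1\ge\gamma a_2$, since otherwise producer 1 could raise its bid without losing output. Producer 2 sells at most $2$ and can earn at least $1$ by bidding $2$, so $a_2\ge3/2$.

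The bid $\gamma^2a_2$ is therefore admissible for producer 2. It is at most $\gamma a_1$, so it sells more than $3$. Since $\gamma^2>0.96$, it earns at least $3(0.96a_2-1)>2(a_2-1)$, which is a contradiction.

If equilibria existed along a sequence $\overline b\downarrow0$, a limit point of them would be an equilibrium for $\overline b=0$, by Proposition 2.1. This proves the statement.

**Statement 2:** *in each situation of Example 3.6, there is a game which has an equilibrium but no pure equilibrium.*

There are no signals and no state. In all three games the profits have the form
$$\pi(\theta_1,x_1)+W(x_1,x_2)\qquad\text{and}\qquad\pi(\theta_2,x_2)-W(x_1,x_2).$$
The equilibria are the saddle points of $\mathbb E[\pi(\theta_1,x_1)-\pi(\theta_2,x_2)+W(x_1,x_2)]$. They are therefore interchangeable: if $x$ and $x^*$ are equilibria, so is $(x_1,x_2^*)$.

Below, the sign $\pm$ in a revenue is $+$ for leader 1 and $-$ for leader 2. In (a) and (b), the follower minimizes $\sum_i(\frac12\|z_i\|^2+\langle x_i,z_i\rangle)$, so that $G_i=-x_i$.

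(a) Let $x_i=(a_i,b_i)\in[0,1]\times[-1,1]$ and $\theta_i=(A_i,0)$, with $A_1,A_2$ independent and uniform on $[0,1]$. Put
$$R_i=-\tfrac12a_i^2+b_i^2\pm\sin(a_1b_1a_2b_2).$$
Let $x_i^*$ be the strategy in which $a_i=A_i$ and $b_i$ is a fair random sign. Against it, the sine term has mean zero, and the best replies are exactly the bids with $a_i=A_i$ and $|b_i|=1$. So $x^*$ is an equilibrium.

Let $x$ be any equilibrium. By interchangeability, $a_1=A_1$ and $|b_1|=1$, and almost every type of leader 2 is indifferent between the two signs. Hence $\mathbb E\sin(A_1b_1\tau)=0$ for almost every $\tau\in[0,1]$, and for all real $\tau$ by analyticity. The law of $A_1b_1$ is thus symmetric. Conditionally on $A_1$, the sign $b_1$ is therefore fair, and $x_1$ is not pure.

(b) Let $X_i=[-1,1]$ and $R_i=x_i^2\pm20x_1x_2$. With $P_n$ the Legendre polynomials, let $(\theta_1,\theta_2)$ have on $[-1,1]^2$ the density
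$$\frac14\sum_{n\ge0}(2n+1)10^{-n}P_n(\theta_1)P_n(\theta_2).$$
It is positive because $|P_n|\le1$ and $\sum_{n\ge1}(2n+1)10^{-n}<1$. Its marginals are uniform, and $\mathbb E[P_n(\theta_1)\mid\theta_2]=10^{-n}P_n(\theta_2)$. The map $f\mapsto\mathbb E[f(\theta_1)\mid\theta_2]$ is therefore injective on $L^2[-1,1]$.

Profits are strictly convex in the leader's own bid, so best replies lie in $\{-1,1\}$. Consider the strategies with these two values and with
$$\mathbb E[x_1^*\mid\theta_1]=\theta_1/2,\qquad\mathbb E[x_2^*\mid\theta_2]=-\theta_2/2.$$
They make every type indifferent between $-1$ and $1$, so they form an equilibrium.

In any equilibrium $x$, interchangeability forces $\mathbb E[x_1\mid\theta_2]=\theta_2/20$. By injectivity, $\mathbb E[x_1\mid\theta_1]=\theta_1/2$. Since $|x_1|=1$, the strategy $x_1$ is not pure.

(c) Let $X_i=[-1,1]$, let $\theta_1,\theta_2$ be independent and uniform on $[0,1]$, and put
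$$G_i=-|x_i|,\qquad R_i=-\tfrac12x_i^2\pm\sin(x_1x_2).$$
Bidding $\theta_i$ times a fair random sign is an equilibrium. As in (a), in every equilibrium $|x_1|=\theta_1$ and the law of $x_1$ is symmetric. Hence $x_1$ is not pure.
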